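\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\arc}[2]{{\int_{#1}^{#2}}^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Polling on a circle with non-uniform batch arrivals:\\ a short proof by counting pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a server who travels around a circle and serves every customer she meets. Customers arrive in Poisson batches and are placed independently according to an arbitrary density. For a load below one, and service times and batch sizes with finite second moments, Engels, Adan, Boxma and Resing expressed the mean batch sojourn time and the mean time to delivery through the unique solution of an integral equation. We give a short, self-contained proof of the equation and of both formulas. The equation is obtained by counting pairs of customers who wait together. The two formulas are averages of a single expression for the mean passage time of the server, which is checked by differentiation. No branching process is needed.
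\end{abstract}

\section{Introduction}
In a polling system, one server divides her time over many locations and loses time in moving between them; see \citet{Borst2018} for a survey. One application is milkrun order picking, in which a picker keeps walking the same route through a warehouse \citep{Gong2008}. An order is then a batch of requests at different locations. It is complete when its last item has been picked, and it is delivered when the picker next passes the depot.

When there are many locations, it is natural to replace them by a circle. Such continuous models go back to \citet{Fuhrmann1985} and \citet{Coffman1986}. \citet{Kroese1992} study them through regeneration and stochastic integration, and \citet{Kavitha2012} find the mean workload for non-uniform locations by discretisation.

Batch arrivals in discrete polling models are treated by \citet{Levy1991}, and batch sojourn times by \citet{Gaast2017}, who build on the mean-value analysis of \citet{Winands2006}. On the circle, \citet{Engels2023} handle uniform locations and \citet{Engels2025} a general density. The principal results of the latter paper concern exhaustive service. They are an integral equation for the spread of the waiting customers (Propositions 4 and 7 there), and the resulting formulas for the mean batch sojourn time and the mean time to delivery (Theorems 9 and 10). The original proof, the only one we know of, computes conditional waiting times from a trimmed branching process, inserts them in a variant of Little's law, and differentiates. The time to delivery needs a second branching construction, and the final formulas emerge from two appendices of integrations in which most terms cancel.

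The current paper proves these four results in the same generality: the density is arbitrary, the load is below one, and the second moments that occur in the formulas are finite. The simplification comes from two observations. (i) The integral equation is a count of the pairs of customers who wait simultaneously. It can therefore be written down without computing a waiting time. (ii) The mean time for the server to reach a given point solves a linear delay equation, whether that point lies in her first or her second round. Its solution can be verified directly, and both theorems follow by averaging it. We also prove the stability and the law of the server's location, which \citet{Engels2025} infer from related models.

All formulas below are due to \citet{Engels2025}, and we indicate where we re-use their computations. Splitting delay over pairs of jobs is a familiar device in scheduling \citep{Motwani1994}, and turning customer totals into time averages is the principle of \citet{Brumelle1971}. Wald-type equations for mean passage times in continuous polling appear in \citet[Section 5.3]{Kavitha2013}. The contribution here is the derivation.

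Section \ref{sec:model} describes the model. Section \ref{sec:EX} develops observations (i) and (ii). The two theorems are proved in Sections \ref{sec:sojourn} and \ref{sec:del}, and Appendix \ref{app} contains the stability argument.

\section{Model description}
\label{sec:model}
Batches arrive according to a Poisson process of rate $\lambda$ at the circle $[0,1)$, on which $0$ is the depot. Batch sizes are distributed as $K\ge1$, with generating function $\tilde K$. Customer locations have a finite-valued density $\pi$, which need not be continuous, bounded or strictly positive. Service times are distributed as $B$. All these variables are independent. The server travels clockwise at constant speed, needs a travel time $\alpha>0$ per cycle, and stops to serve each customer she meets.

The \emph{state} consists of her location $S$, the residual service time $R$ (zero while she travels), and the locations of the $L$ waiting customers. The sojourn time $S^B$ of a batch runs from its arrival to its last service completion. Its time to delivery $D$ runs on until the next depot crossing. We write
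\begin{gather*}
b=\E[B],\qquad r=\frac{\E[B^2]}{2\E[B]},\qquad \Lambda=\lambda\E[K],\qquad \kappa=\frac{\E[K(K-1)]}{\E[K]},\qquad \rho=\Lambda b,\\
c=\frac{\alpha}{1-\rho},\qquad \theta=\frac{2\rho}{1-\rho},\qquad m(y)=\rho\pi(y)+1-\rho .
\end{gather*}
\emph{Throughout, we assume that $0<\rho<1$, $\E[B^2]<\infty$ and $\E[K^2]<\infty$.}

The probability densities $\pi$ and $m$ are extended periodically. The symbol $\arc{x}{y}$ means $\int_x^y$ if $x\le y$ and $\int_x^{y+1}$ otherwise. For $x,y\in[0,1)$ it is thus the integral over the clockwise arc from $x$ to $y$. Put
\[
\Pi(x,y)=\arc{x}{y}\pi(u)\dx u,\qquad M(x,y)=\arc{x}{y}m(u)\dx u .
\]

We draw each service time at the moment the service starts. Apart from the elementary renewal and renewal--reward theorems \citep{Asmussen2003}, we use two standard rules.
\begin{itemize}
\item[(P)] \emph{Poisson compensation} \citep[Chapter VIII]{Bremaud1981}. Let batch $i$ arrive at time $t_i$ with composition (size and locations) $\xi_i$. If $H_t(\cdot)\ge0$ is predictable, then $\E\sum_iH_{t_i}(\xi_i)=\lambda\E\int_0^\infty H_t(\xi)\dx t$, where $\xi$ is an independent generic batch.
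\item[(W)] \emph{Wald's rule.} If $H_n\ge0$ is known before the $n$-th service time $B_n$ is drawn, then $\E\sum_nH_nB_n^j=\E[B^j]\,\E\sum_nH_n$ for $j=1,2$.
\end{itemize}
Almost surely, no customer arrives at the depot, at the server's location or at another customer's location, and no batch arrives exactly when a service starts or ends. We ignore these events.

Start the system empty, with the server at the depot, and let $T$ be the first time that she returns to the depot with the system empty. The process regenerates at $T$, and Lemma \ref{lem:basic} shows that $\E[T]<\infty$. The \emph{rate} of a quantity is its expected total over $[0,T)$, divided by $\E[T]$. The \emph{steady-state} probability of a set of states is the rate of time spent in it. By the renewal--reward theorem, rates are long-run averages. Likewise, $\E[S^B]$ and $\E[D]$ denote long-run averages over batches. By (P), they may be computed for a batch that finds the steady state, independently of its own composition.

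\begin{lemma}
\label{lem:basic}
\emph{(a)} Suppose that the system starts with $n$ waiting customers and residual service time $R$, and that the server covers a possibly random distance $d$ up to a stopping time $\tau$. Then $(1-\rho)\E[\tau]\le\alpha\E[d]+R+bn$.

\emph{(b)} $\E[T]<\infty$, and long-run averages do not depend on the initial state.

\emph{(c)} In steady state, $S$ has density $m$, and $\bar R(y):=\E[R\mid S=y]=\rho r\pi(y)/m(y)$.
\end{lemma}
The proof is given in Appendix \ref{app}.

\section{Exhaustive service}
\label{sec:EX}
We say that two customers form a \emph{pair} if they wait simultaneously at some time. The pair is \emph{created} when the later of the two arrives, or when they arrive together. The waiting time of a customer consists of
\begin{itemize}
\item[(i)] the server's travel time to his location;
\item[(ii)] the residual service time that he finds;
\item[(iii)] one full service time for each pair in which his partner is reached first.
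\end{itemize}
The order within a pair is settled at its creation. \emph{A partner at $y$ precedes a partner at $x$ exactly when the server is then on the arc from $x$ to $y$.}

\subsection{Expected number of waiting customers}
A first count, which disregards locations, gives the integrability that we need.

\begin{lemma}
\label{lem:finite}
In steady state, $\E[L]<\infty$.
\end{lemma}
\begin{proof}
Fix $t$ and let $\ell=\E\int_0^{T\wedge t}L(s)\dx s$, so that $\ell\le\Lambda t^2<\infty$. Consider the customers who arrive by time $T\wedge t$. By (P) and Lemma \ref{lem:basic}(c), their waiting of types (i) and (ii) has a mean total of at most $\Lambda(\alpha+\rho r)\E[T]$. A batch of size $K$ that finds $L$ waiting customers creates $KL+K(K-1)/2$ pairs. Hence on average at most $\Lambda\ell+\Lambda\kappa\E[T]/2$ pairs are created by time $T\wedge t$. Each pair accounts for one service time, so (W) gives
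\[
\ell\le\rho\ell+\Lambda(\alpha+\rho r+b\kappa/2)\,\E[T].
\]
Subtract $\rho\ell$ and let $t\to\infty$.
\end{proof}

\subsection{Integral equation for the spread of customers}
For a Borel set $N\subset[0,1)^2$, consider the steady-state mean number of waiting customers whose location $x$ satisfies $(x,S)\in N$. This is a finite measure by Lemma \ref{lem:finite}. It vanishes if $N$ is a null set. Indeed, almost surely no two customers then have locations $(x,y)\in N$, and for each customer location $x$ the server spends no travel time in $\{y:(x,y)\in N\}$. The measure therefore has an integrable density, which we write as
\[
F(x,y)=m(y)f(x,y).
\]
The function $f$ is the \emph{spread} of \citet{Engels2025}: given $S=y$, on average $f(x,y)\dx x$ customers wait in $\mathrm{d}x$. Like any conditional density, it is determined almost everywhere.

Let $C_\pi$ be the class of measurable functions $\varphi(x,y)\ge0$ that are bounded by a multiple of $\pi(x)$. Define
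\[
\beta_\alpha=\Lambda\alpha\,\pi(x)M(x,y),\qquad
\beta_R=\Lambda\rho r\,\pi(x)\pi(y),\qquad
\beta_K=\rho\kappa\,\pi(x)\pi(y)M(x,y).
\]

\begin{proposition}
\label{prop:eq}
Let $\beta$ be one of $\beta_\alpha,\beta_R,\beta_K$, or their sum. Then the equation
\begin{equation}
\label{eq:int}
m(y)\varphi(x,y)=\rho\arc{x}{y}m(u)\big[\pi(y)\varphi(x,u)+\pi(x)\varphi(y,u)\big]\dx u+\beta(x,y)
\end{equation}
has exactly one solution in $C_\pi$. For $\beta=\beta_\alpha+\beta_R+\beta_K$, this solution is the spread $f$.
\end{proposition}
\begin{proof}
In terms of $G(x,y)=m(y)\varphi(x,y)$, the equation reads $G=\A G+\beta$, where
\[
\A G(x,y)=\rho\arc{x}{y}\big[\pi(y)G(x,u)+\pi(x)G(y,u)\big]\dx u .
\]

\textbf{Part 1: $F$ satisfies the equation.}
By definition, $F(x,y)\dx x\dx y$ is the rate at which customers in $\mathrm{d}x$ accumulate waiting time while the server is in $\mathrm{d}y$. Everyone who arrives in $[0,T)$ is served in $[0,T)$. We may therefore add up this time per customer and per pair, using (P).

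Customers arrive in $\mathrm{d}x$ at rate $\Lambda\pi(x)\dx x$. Such a customer waits through the travel time $\alpha\dx y$ exactly when he finds the server on the arc from $x$ to $y$, which has probability $M(x,y)$. His mean waiting time of type (ii) with the server in $\mathrm{d}y$ is $\rho r\pi(y)\dx y$. Types (i) and (ii) thus contribute $\beta_\alpha$ and $\beta_R$.

Pairs in which a partner in $\mathrm{d}y$ precedes a partner in $\mathrm{d}x$ are created at rate $\mathrm{d}x\dx y$ times
\[
\underbrace{\Lambda\pi(y)\arc{x}{y}F(x,u)\dx u}_{\text{the one at $y$ arrives later}}
+\underbrace{\Lambda\pi(x)\arc{x}{y}F(y,u)\dx u}_{\text{the one at $x$ arrives later}}
+\underbrace{\Lambda\kappa\,\pi(x)\pi(y)M(x,y)}_{\text{they arrive together}} .
\]
By (W), type (iii) contributes $b$ times this expression, which is $\A F+\beta_K$. Hence $F=\A F+\beta_\alpha+\beta_R+\beta_K$ almost everywhere.

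\textbf{Part 2: there is at most one integrable solution.}
Let $G\ge0$. Integrate $\A G$ over $[0,1)^2$ and exchange the names $x$ and $y$ in the second term. The arcs from $x$ to $y$ and from $y$ to $x$ make up the circle, so
\begin{equation}
\label{eq:mass}
\iint\A G=\rho\iiint\pi(y)G(x,u)\dx u\dx x\dx y=\rho\iint G .
\end{equation}
The difference $\Delta$ of two integrable solutions satisfies $|\Delta|\le\A|\Delta|$, and hence vanishes almost everywhere.

\textbf{Part 3: there is exactly one solution in $C_\pi$.}
Let $(\gamma,\Gamma)$ stand for $(\pi,\Pi)$ or $(m,M)$. Then
\begin{equation}
\label{eq:ident}
\begin{aligned}
\A\big[\pi(x)\gamma(y)\big]&=2\rho\,\pi(x)\pi(y)\Gamma(x,y),\\
\A\big[\pi(x)\gamma(y)\Gamma(x,y)\big]&=\rho\,\pi(x)\pi(y)\Gamma(x,y).
\end{aligned}
\end{equation}
The first identity is immediate. For the second, put $v=\Gamma(x,y)$ and substitute $s=\Gamma(x,u)$. Then $\Gamma(y,u)=1-v+s$, and $\int_0^v(1-v+2s)\dx s=v$.

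Since $\Gamma\le1$ and $\rho\pi\le m$, these identities give, for $n\ge1$,
\[
\A^n\big[\pi(x)m(y)\big]\le4\rho^n\pi(x)\pi(y)\le4\rho^{n-1}\pi(x)m(y).
\]
Each $\beta$ is at most a multiple of $\pi(x)m(y)$, so $G=\sum_{n\ge0}\A^n\beta$ yields a solution $\varphi\in C_\pi$. For two such solutions, the difference of the corresponding functions $G$ satisfies $|\Delta|\le\A^n|\Delta|\to0$ at every point. Finally, $G$ is integrable, so for $\beta=\beta_\alpha+\beta_R+\beta_K$ it equals $F$ by Parts 1 and 2.
\end{proof}

\begin{remark}
Part 3 and the next subsection condense computations of \citet{Engels2025}. The calculation \eqref{eq:mass} occurs in their Lemma 20, as a check on $\E[L]$. Here it identifies $f$, so that no pointwise bound on the spread is needed in advance.
\end{remark}

\subsection{Partial solution}
Let $f_\alpha,f_R,f_K\in C_\pi$ be the solutions of \eqref{eq:int} for $\beta=\beta_\alpha,\beta_R,\beta_K$ respectively.

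\begin{proposition}
\label{prop:partial}
The spread is $f=f_\alpha+f_R+f_K$, where
\[
f_\alpha(x,y)=\Lambda c\,\pi(x)M(x,y),\qquad f_R(x,y)=\Lambda\pi(x)\bar R(y)\big[1+\theta\Pi(x,y)\big].
\]
\end{proposition}
\begin{proof}
The decomposition follows from linearity. Both displayed functions lie in $C_\pi$, as $\bar R\le r$. By \eqref{eq:ident}, $G=m(y)f_\alpha$ satisfies $G-\A G=\Lambda c\,\pi(x)M(x,y)[m(y)-\rho\pi(y)]=\beta_\alpha$. Similarly, $G=m(y)f_R=\beta_R(1+\theta\Pi)$ satisfies $\A G=\beta_R(2\rho+\rho\theta)\Pi=G-\beta_R$, because $2\rho+\rho\theta=\theta$.
\end{proof}

\subsection{Passage times of the server}
Consider a batch that arrives in steady state and finds the server at $u\in[0,1)$. Unroll the circle, so that she moves along the real line and the depot lies at the integers. The customers of the batch are at points $Z_1,\dots,Z_K\in(u,u+1)$, and the arguments of $f$ and its parts are read modulo 1.

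For $u<x\le u+2$, let $w(x)$ be the mean time until the server reaches $x$, given $u$ and the composition of the batch. Set $w(x)=0$ for $x\le u$. For $0\le v\le2$, define
\[
g(v)=e^{\rho v}-\rho(v-1)^+e^{\rho(v-1)},\qquad h(v)=1+\theta v-2\big(e^{\rho(v-1)^+}-1\big).
\]
We have $g(0)=1$, $g'=\rho g$ on $(0,1)$, and $g'(v)=\rho[g(v)-g(v-1)]$ on $(1,2)$. Therefore
\begin{equation}
\label{eq:g}
g(v)=1+\rho\int_{(v-1)^+}^vg(s)\dx s .
\end{equation}

\begin{proposition}
\label{prop:passage}
For almost every $u$, every batch composition and all $x\in(u,u+2]$,
\begin{equation}
\label{eq:w}
\begin{aligned}
w(x)&=\underbrace{cM(u,x)}_{w_1(x)}+\underbrace{\bar R(u)\,h(\Pi(u,x))}_{w_2(x)}\\
&\quad+\underbrace{b\sum_{i:\,Z_i<x}g(\Pi(Z_i,x))}_{w_3(x)}
+\underbrace{b\int_u^{x\wedge(u+1)}f_K(z,u)\,g(\Pi(z,x))\dx z}_{w_4(x)} .
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Before she reaches $x$, the server completes the residual service and travels for a time $\alpha(x-u)$. She serves all customers now located in $(u,x)$, and some who arrive later. Represent the location of a later customer by a point $y\in[x-1,x)$. He is served before $x$ is reached exactly when he arrives before $y$ is reached. By (P), there are on average $\Lambda\int_{x-1}^xw(y)\pi(y)\dx y$ such customers. Writing
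\[
\J w(x)=w(x)-\rho\int_{x-1}^xw(y)\pi(y)\dx y,
\]
we obtain from (W) that
\begin{equation}
\label{eq:delay}
\J w(x)=\bar R(u)+\alpha(x-u)+b\,\#\{i:Z_i<x\}+b\int_u^{x\wedge(u+1)}f(z,u)\dx z .
\end{equation}
The function $w$ is bounded by Lemma \ref{lem:basic}(a). The integral operator in $\J$ has supremum norm at most $\rho<1$, so \eqref{eq:delay} has only one bounded solution that vanishes for $x\le u$. It remains to check that $w_1+\dots+w_4$, extended by zero, is a solution.

Fix $z>u$. The substitution $s=\Pi(z,y)$ and \eqref{eq:g} show that $\J$ maps $x\mapsto\mathbf 1\{z<x\}\,g(\Pi(z,x))$ to $x\mapsto\mathbf 1\{z<x\}$. Hence $\J w_3$ is the third term of \eqref{eq:delay}, and $\J w_4$ is the part of the fourth term that is due to $f_K$.

The functions $\J w_1$ and $\J w_2$ are absolutely continuous on $(u,u+2]$, with limits $0$ and $\bar R(u)$ as $x\downarrow u$. Their derivatives are $w_j'(x)-\rho\pi(x)[w_j(x)-w_j(x-1)]$ almost everywhere. Use $cm=\alpha+c\rho\pi$, $\theta=2\rho+\rho\theta$ and Proposition \ref{prop:partial}. For $x<u+1$ we find
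\begin{align*}
(\J w_1)'(x)&=\alpha+c\rho\pi(x)\big[1-M(u,x)\big]=\alpha+bf_\alpha(x,u),\\
(\J w_2)'(x)&=\bar R(u)\pi(x)\big[\theta-\rho-\rho\theta\,\Pi(u,x)\big]=bf_R(x,u),
\end{align*}
and for $x>u+1$,
\[
(\J w_1)'(x)=cm(x)-c\rho\pi(x)=\alpha,\qquad
(\J w_2)'(x)=\bar R(u)\pi(x)\big[\theta-\rho\theta-2\rho\big]=0 .
\]
Thus $\J w_1+\J w_2$ supplies exactly the remaining terms of \eqref{eq:delay}.
\end{proof}

\begin{remark}
In \citet{Engels2025}, the two branches of $bg$ are the means of the two branching constructions (Lemma 6 and Appendix B there). The terms $w_1$ and $w_2$ are what remains after the cancellations in their Appendices A and B. Applying $\J$ to these terms replaces all of their integrations of $f_\alpha$ and $f_R$ against $g$.
\end{remark}

\section{Batch sojourn time}
\label{sec:sojourn}
We now average \eqref{eq:w}. The location $u$ has density $m$. Given $u$ and $K$, the variables $U_i=\Pi(u,Z_i)$ are independent and uniform on $(0,1)$. The following is Theorem 9 of \citet{Engels2025}.

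\begin{theorem}
\label{thm:sojourn}
Let $0<\rho<1$ and $\E[B^2],\E[K^2]<\infty$, and let $f_K$ be the solution in $C_\pi$ of \eqref{eq:int} with $\beta=\beta_K$. Under exhaustive service,
\begin{align*}
\E[S^B]&=b+c-c\int_0^1\!\int_0^1m(u)m(x)\tilde K(\Pi(u,x))\dx x\dx u\\
&\quad+\frac{\rho(1+\rho)r}{1-\rho}-\frac{2\rho^2r}{1-\rho}\int_0^1\tilde K(v)\dx v\\
&\quad+\frac{e^\rho-1}{\lambda}-be^\rho+\rho b\int_0^1\tilde K(v)e^{\rho v}\dx v\\
&\quad+b\int_0^1m(u)\int_0^1\pi(x)\tilde K'(\Pi(u,x))\arc{u}{x}f_K(z,u)e^{\rho\Pi(z,x)}\dx z\dx x\dx u .
\end{align*}
\end{theorem}
\begin{proof}
The batch is complete one service time after the server reaches $X=\max_iZ_i$, so $\E[S^B]=b+\E[w(X)]$. Given $u$, the distribution function of $X$ on $(u,u+1)$ is $\tilde K(\Pi(u,x))$, and that of $V=\Pi(u,X)=\max_iU_i$ is $\tilde K$. The four terms of \eqref{eq:w} give the four lines in turn.

First, $\E[M(u,X)\mid u]=\int_u^{u+1}m(x)\big[1-\tilde K(\Pi(u,x))\big]\dx x$, which gives the first line.

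Second, $\E[w_2(X)]=\rho r(1+\theta\E[V])$, with $\E[V]=1-\int_0^1\tilde K(v)\dx v$.

Third, a batch of size $k$ offers $k(k-1)$ choices of a furthest customer and one other customer. Hence
\[
\E[w_3(X)]=b\int_0^1\tilde K''(v)\int_0^ve^{\rho(v-s)}\dx s\dx v=\frac1\Lambda\int_0^1\tilde K''(v)(e^{\rho v}-1)\dx v .
\]
Two integrations by parts, with $\tilde K'(1)=\E[K]$ and $\tilde K(0)=0$, give the third line.

The last line is $w_4$ integrated against the density $\pi(x)\tilde K'(\Pi(u,x))$ of $X$.
\end{proof}

\section{Time to delivery}
\label{sec:del}
For the time to delivery we evaluate the same function $w$ at the depot. Write $\omega_u=\int_u^1\pi(z)\dx z$. The following is Theorem 10 of \citet{Engels2025}.

\begin{theorem}
\label{thm:del}
Under the assumptions of Theorem \ref{thm:sojourn},
\begin{align*}
\E[D]&=\frac c2+c\int_0^1m(u)\big[1-\tilde K(\omega_u)\big]\dx u\\
&\quad+\rho r+\frac{\rho^2r}{1-\rho}+\frac{2\rho r}{1-\rho}\,\E\Big[\frac K{K+1}\Big]-2\rho r\int_0^1e^{\rho v}\big[1-\tilde K(v)\big]\dx v\\
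&\quad+\frac1\Lambda\int_0^1m(u)\Big\{\tilde K'(\omega_u)(e^\rho-1)+\big[\E[K]-\tilde K'(\omega_u)\big]\big[(e^\rho-\rho\omega_u)e^{\rho\omega_u}-1\big]\Big\}\dx u\\
&\quad+b\int_0^1m(u)\Big\{\tilde K(\omega_u)I_1(u)+\big[1-\tilde K(\omega_u)\big]I_2(u)\Big\}\dx u,
\end{align*}
where
\begin{align*}
I_1(u)&=\int_u^1f_K(z,u)e^{\rho\omega_z}\dx z,\\
I_2(u)&=\int_u^1f_K(z,u)(e^\rho-\rho\omega_z)e^{\rho\omega_z}\dx z+\int_0^uf_K(z,u)e^{\rho\omega_z}\dx z .
\end{align*}
\end{theorem}
\begin{proof}
The batch is delivered at $Y=\lceil X\rceil$, so $\E[D]=\E[w(Y)]$. Given $u$, we have $Y=1$ with probability $\tilde K(\omega_u)$, and $Y=2$ otherwise. Note that $g(1+v)=(e^\rho-\rho v)e^{\rho v}$ for $0\le v\le1$. Again, each term of \eqref{eq:w} gives one line.

First, $M(u,2)=M(u,1)+1$ and $\int_0^1m(u)M(u,1)\dx u=1/2$.

Second, the substitution $v=\omega_u$ turns the measure $m(u)\bar R(u)\dx u$ into $\rho r\dx v$. Since $h(1+v)-h(v)=2/(1-\rho)-2e^{\rho v}$,
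\[
\E[w_2(Y)]=\rho r\int_0^1\Big\{1+\theta v+\big[1-\tilde K(v)\big]\Big(\frac2{1-\rho}-2e^{\rho v}\Big)\Big\}\dx v .
\]
This is the second line, because $\int_0^1[1-\tilde K(v)]\dx v=\E[K/(K+1)]$.

Third, single out customer $i$ in a batch of size $k$ and condition on the others. With probability $\omega_u^{k-1}$, they all lie in $(u,1)$. Then $Y=\lceil Z_i\rceil$, and $\Pi(Z_i,Y)$ is uniform on $(0,1)$. Otherwise $Y=2$, and $\Pi(Z_i,Y)=1+\omega_u-U_i$ is uniform on $(\omega_u,1+\omega_u)$. By \eqref{eq:g}, the mean of $bg(\Pi(Z_i,Y))$ is $[g(1)-1]/\Lambda$ in the first case and $[g(1+\omega_u)-1]/\Lambda$ in the second. Summing over $i$ and averaging over $k$ gives these cases the weights $\tilde K'(\omega_u)$ and $\E[K]-\tilde K'(\omega_u)$.

Finally, $w_4(1)=bI_1(u)$, and splitting the integral at $z=1$ shows that $w_4(2)=bI_2(u)$.
\end{proof}

\begin{remark}
In the original statement, the factor $\rho\omega_z$ in $I_2$ is printed as $\rho\int_{\omega=z}^1\pi(z)$. This is a misprint for $\rho\int_z^1\pi(\omega)\dx\omega$, which is the form used in Proposition B.1 there.
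\end{remark}

\section{Conclusion}
For a load below one and finite second moments, the mean-value analysis of exhaustive polling on a circle rests on two counts. Counting pairs of waiting customers gives the integral equation \eqref{eq:int}. Counting the services before a passage gives the delay equation \eqref{eq:delay}. The mean batch sojourn time and the mean time to delivery are read off from its solution, at the furthest customer and at the depot respectively. As in the original theorems, $f_K$ enters as the solution of \eqref{eq:int}, given by the geometrically convergent series in the proof of Proposition \ref{prop:eq}. We have not revisited the globally gated policy, the traffic limits or the numerical study of \citet{Engels2025}.

\appendix
\section{Proof of Lemma \ref{lem:basic}}
\label{app}
\begin{proof}
(a) By (P), on average at most $n+\Lambda\E[\tau\wedge t]$ services start by time $\tau\wedge t$. Hence (W) gives $\E[\tau\wedge t]\le\alpha\E[d]+R+bn+\rho\E[\tau\wedge t]$. Rearrange and let $t\to\infty$.

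(b) Let $C_j$ be the length of cycle $j$, and $N_j$ the number of customers present at its start. They are all served in that cycle, so $\alpha+b\E[N_j]\le\E[C_j]$. The cycle ends with an empty system if no batch arrives during it. By Jensen's inequality, this has probability
\[
\E\Big[e^{-\lambda\alpha}\big(\E[e^{-\lambda B}]\big)^{N_j}\Big]\ge e^{-\lambda\E[C_j]} .
\]
Part (a) gives $\E[C_1+\dots+C_n]\le cn$. By convexity, on average at least $ne^{-\lambda c}$ of the first $n$ cycles therefore end with an empty system. These cycles form a renewal sequence, possibly terminating, whose gaps are distributed as the number $\nu$ of cycles in $[0,T)$. The elementary renewal theorem yields $1/\E[\nu]\ge e^{-\lambda c}$. Applying (a) once more, $\E[T]\le c\E[\nu]<\infty$.

From any other initial state, $cn$ becomes $cn+O(1)$, so some cycle ends with an empty system with probability at least $e^{-\lambda c}$. This bound does not depend on the state, so by L\'evy's zero--one law the probability is one. The long-run averages are therefore the same.

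(c) The customers served in $[0,T)$ are those who arrive in $[0,T)$. By (P), services in $\mathrm{d}y$ thus occur at rate $\Lambda\pi(y)\dx y$. A service lasts a time $B$ and adds $B^2/2$ to the time integral of $R$. By (W), the server is serving in $\mathrm{d}y$ with probability $\rho\pi(y)\dx y$, and $\E[R;\,S\in\mathrm{d}y]=\rho r\pi(y)\dx y$. The remaining fraction $1-\rho$ of her time is travel. It is spread uniformly over the circle, because $[0,T)$ consists of whole cycles.
\end{proof}

\end{document}
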